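\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Minority Mass in Generalized Binary Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of Nowak's query complexity
bounds for Generalized Binary Search (GBS), with and without noise. Both follow
from one inequality for the mass on the smaller side of the most balanced query.
The noiseless bound is obtained, with its exact constant, by applying the
inequality to the uniform distribution on the surviving hypotheses. The noisy
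bound is obtained by applying it to the posterior with its largest mass capped
at one half. The argument closes a gap in the original noisy analysis. It also
shows that the noisy algorithm needs no randomization, and that it works for
$k$-neighborly problems with any $k$.
\end{abstract}

\section{Introduction}

This paper concerns the following search problem. We are given a set $\cH$ of
$N$ distinct functions, called hypotheses, from a query space $\cX$ to
$\{-1,1\}$. One of them, $h^*$, is correct. A query $x\in\cX$ reveals $h^*(x)$,
or a noisy copy of it, and queries are to be chosen adaptively so that $h^*$ is
found quickly. {\em Generalized binary search} (GBS), shown in
Fig.~\ref{fig:gbs}, always asks the query on which the vote among the surviving
hypotheses is closest to a tie.

\begin{figure}[h]
\fbox{\parbox{4.2in}{\underline{\bf Generalized Binary Search (GBS)}\\[2pt]
Start from $\cH_0=\cH$. For $n=0,1,\dots$, as long as $|\cH_n|\geq 2$:\\
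1) Ask any query $x_n$ that minimizes $|\sum_{h\in\cH_n}h(x)|$.\\
2) Keep in $\cH_{n+1}$ those $h\in\cH_n$ with $h(x_n)=h^*(x_n)$.}}
\caption{The greedy search for noiseless responses.}
\label{fig:gbs}
\end{figure}

Nowak \cite{nowak11} showed that two geometric properties of $(\cX,\cH)$,
neighborliness and low coherence, guarantee that GBS stops after $O(\log N)$
queries. This is his Theorem~1. His Theorem~4 is the counterpart for noisy
responses, and it concerns a randomized algorithm on $1$-neighborly problems.

We give simpler proofs of both theorems, with no loss in the constants. The
original noiseless proof introduces a free threshold, treats large and small sets
of hypotheses separately, and then optimizes the threshold. We keep its averaging
and connectivity idea, but replace these three steps by the inequality
$1-2\mu\leq k\mu$, where $\mu$ is the fraction of hypotheses in the minority on
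the best query. The larger saving is in the noisy case. There the original proof
computes a normalizing factor in four cases, and then bounds it in five cases
according to the type of query and the values of $h^*$. Our proof never computes
the normalizing factor or examines the values of $h^*$, and it uses the same
lemma as the noiseless proof. Neither proof relies on an outside result.

\subsection{Notation}

Throughout, $N=|\cH|\geq2$ and $k\geq 1$ is an integer. If $p$ is a probability
distribution on $\cH$ and $D\subseteq\cH$, then $p(D):=\sum_{h\in D}p(h)$ is
called the mass of $D$.

\section{A Minority View of Generalized Binary Search}

\subsection{Cells and Minority Mass}

Group together the queries on which every hypothesis gives the same response.
This partitions $\cX$ into a finite collection $\cA$ of {\em cells}, and we write
$h(A)$ for the value of $h$ on the cell $A$. For a distribution $p$ on $\cH$
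define
\[
f_p(A):=p(\{h: h(A)=+1\}),\qquad
m_p(A):=\min\{f_p(A),\,1-f_p(A)\},\qquad
\mu(p):=\max_{A\in\cA}m_p(A).
\]
We call $m_p(A)$ the {\em minority mass} of $A$, and we call a cell {\em greedy}
for $p$ if it attains $\mu(p)$. Since $|\sum_h p(h)h(A)|=1-2m_p(A)$, GBS queries
a cell that is greedy for the uniform distribution on $\cH_n$. Two distinct
hypotheses take opposite values on some cell, so
\begin{equation}
\min\{p(h),p(h')\}\ \leq\ \mu(p)\qquad\text{whenever } h\neq h'.
\label{distinct}
\end{equation}

\subsection{Neighbors in $\cX$}

\begin{definition}[Nowak \cite{nowak11}]
Two cells are {\em $k$-neighbors} if at most $k$ hypotheses change value between
them, where a complementary pair $\{h,-h\}\subseteq\cH$ is counted once. The pair
$(\cX,\cH)$ is {\em $k$-neighborly} if the graph on $\cA$ that joins
$k$-neighbors is connected.
\end{definition}

Let $A,A'$ be $k$-neighbors and let $D=\{h: h(A)=+1,\ h(A')=-1\}$. This set
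contains no complementary pair, so
\begin{equation}
|D|\leq k\qquad\text{and}\qquad f_p(A)-f_p(A')\ \leq\ p(D).
\label{step}
\end{equation}

\subsection{Coherence and the Number of Queries}

Nowak's {\em coherence parameter} is
\begin{equation}
c^*\ :=\ \min_P\ \max_{h\in\cH}\ \Big|\sum_{A\in\cA}h(A)\,P(A)\Big|,
\label{cstar}
\end{equation}
where $P$ ranges over the probability distributions on $\cA$.

\begin{lemma}\label{lem}
Let $(\cX,\cH)$ be $k$-neighborly, let $p$ be a distribution on $\cH$, and put
$\mu=\mu(p)$. If $\mu<\frac{1-c^*}{2}$, then some set $D$ of at most $k$
hypotheses satisfies $1-2\mu\leq p(D)$.
\end{lemma}

{\em Proof:} Every cell is either low ($f_p\leq\mu$) or high ($f_p\geq1-\mu$).
Draw a cell from the minimizing $P$ in (\ref{cstar}). Each hypothesis equals $+1$
on it with probability between $\frac{1-c^*}2$ and $\frac{1+c^*}2$, so the mean
of $f_p$ lies strictly between $\mu$ and $1-\mu$. Hence both kinds of cell occur,
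and by connectivity some high cell $A$ is a $k$-neighbor of some low cell $A'$.
Now apply (\ref{step}). \hfill$\blacksquare$

\begin{theorem}[{Nowak \cite[Theorem 1]{nowak11}}]\label{thm:gbs}
Let $(\cX,\cH)$ be $k$-neighborly and set
$\lambda=\max\{\frac{1+c^*}{2},\frac{k+1}{k+2}\}$. Then GBS identifies $h^*$
within $\lceil\log N/\log(\lambda^{-1})\rceil$ queries. (The bound is read as
$\infty$ if $c^*=1$.)
\end{theorem}

{\em Proof:} Suppose $|\cH_n|\geq2$ and let $p$ be uniform on $\cH_n$. The next
query removes at least a fraction $\mu=\mu(p)$ of $\cH_n$. By (\ref{distinct}) no
hypothesis has mass above $\mu$, so Lemma~\ref{lem} gives
\[
\mu\geq\tfrac{1-c^*}{2}\qquad\text{or}\qquad 1-2\mu\leq k\mu .
\]
Either way $1-\mu\leq\lambda$. Thus $|\cH_n|\leq N\lambda^n$ until the search
stops, and $h^*$ is never removed. \hfill$\blacksquare$

\section{Generalized Binary Search with Noise}

Now suppose that, given the past and the query $x_n=x$, the response $y_n$ equals
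$-h^*(x)$ with probability $\alpha_x\leq\alpha<1/2$ and equals $h^*(x)$
otherwise. The correct hypothesis is fixed. Probabilities refer only to the noise
and to any coins used by the algorithm.

\subsection{The Soft-Decision Procedures}

Fig.~\ref{fig:sgbs} shows the two procedures of \cite{nowak11}, soft-decision GBS
(SGBS) and its randomized modification. Ties, and the choice of a query within a
cell, may be resolved arbitrarily.

\begin{figure}[h]
\fbox{\parbox{6in}{\underline{\bf SGBS and Modified SGBS}\\[2pt]
Fix $0<\beta<1/2$ and let $p_0$ be uniform on $\cH$. For $n=0,1,\dots$:\\
1) Put $W(A)=2f_{p_n}(A)-1$ and $b=\min_A|W(A)|$, and choose a cell $A_n$.\\
\hspace*{1.2em}\parbox[t]{5.7in}{{\em SGBS:} $A_n$ is greedy for $p_n$.\\
{\em Modified SGBS:} if some $1$-neighbors $A,A'$ have $W(A)>b$ and $W(A')<-b$,
take such a pair and let a fair coin pick $A_n\in\{A,A'\}$. If there is no such
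pair, $A_n$ is greedy for $p_n$.}\\[3pt]
2) Ask a query $x_n\in A_n$ and receive $y_n$.\\
3) Multiply $p_n(h)$ by $1-\beta$ if $h(x_n)=y_n$ and by $\beta$ if not.
Normalize to obtain $p_{n+1}$.\\
The estimate $\widehat h_n$ after $n$ queries is any maximizer of $p_n$.}}
\caption{The two searches for noisy responses.}
\label{fig:sgbs}
\end{figure}

\begin{theorem}\label{thm:noisy}
Let $(\cX,\cH)$ be $k$-neighborly, let $\alpha<\beta<1/2$, and set
\[
\rho=\min\Big\{\frac{1-c^*}{2},\ \frac1{2k+2}\Big\},\qquad
\varepsilon=1-\frac{\beta(1-\alpha)}{1-\beta}-\frac{\alpha(1-\beta)}{\beta}
=\frac{(\beta-\alpha)(1-2\beta)}{\beta(1-\beta)}>0 .
\]
Then both SGBS and modified SGBS satisfy
\[
\Prob(\widehat h_n\neq h^*)\ \leq\ \frac N2\,(1-\rho\varepsilon)^n
\ \leq\ \frac N2\,e^{-\rho\varepsilon n},\qquad n=0,1,\dots
\]
\end{theorem}

The proof is given in the Appendix. For modified SGBS and $k=1$ this is
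\cite[Theorem 4]{nowak11}, with the same exponent and with $N/2$ in place of $N$.
When $c^*<1$, it follows that $(\rho\varepsilon)^{-1}\log(N/\delta)$ queries,
rounded up, bring the error probability below $\delta$.

\subsection{Capping the Posterior}

Lemma~\ref{lem} supplies a balanced query unless one hypothesis holds most of the
mass. We therefore apply it to a distribution in which the mass of that
hypothesis is lowered to $1/2$ and the other masses are scaled up proportionally.
This leaves the greedy cells unchanged, so it is purely a device of the analysis.

The proof in \cite{nowak11} instead seeks to show that the odds
$C_n=(1-p_n(h^*))/p_n(h^*)$ contract in expectation at every step. It asserts
that $b\leq c^*$ whenever modified SGBS makes a greedy choice. This would be true
if the two inequalities in Fig.~\ref{fig:sgbs} were weak. With strict
inequalities, as in \cite{nowak11}, both the assertion and the uniform
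contraction can fail.

\begin{example}
Let $\cX=\{0,1,2,3\}$, and for $i=1,2,3$ let $h_i(x)=+1$ exactly when $x\geq i$.
Then $c^*=0$ and the $1$-neighbors are the consecutive points. Let $h^*=h_3$,
$\alpha_x=\alpha>0$ and $r=\beta/(1-\beta)$. If $p_n$ is proportional to
$(r^j,1,r^j)$ or to $(r^j,1,r^{j+1})$, then $W$ changes sign only between $1$ and
$2$, and $W(1)=-b<0$. So the choice is greedy although $b>c^*$. With positive
probability the algorithm alternates between query $2$ with response $+1$ and
query $1$ with response $-1$, and so reaches $(r^j,1,r^{j+1})$ for any given $j$.
It then asks query $1$, on which $h_2$ agrees with $h^*$. Whatever the response,
$C_{n+1}/C_n\geq1/(1+r^j)$, which tends to $1$ as $j$ grows.
\end{example}

The proof in the Appendix is valid with strict or weak inequalities. Thus the
theorem of \cite{nowak11} is correct as it was stated.

\section{Related Work}

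The greedy splitting rule was analyzed by Garey and Graham \cite{garey}, and in
active learning by Dasgupta \cite{dasgupta}. The neighborly condition, the
coherence parameter and the soft-decision procedures are due to Nowak
\cite{nowak08,nowak09,nowak11}. So is the idea behind Lemma~\ref{lem}, that
averaging produces queries with opposite majorities and connectivity then
produces two adjacent ones.

The closest later treatment of the noiseless problem is that of Mussmann and
Liang \cite{mussmann}, who also work with the minority fraction. They recover
Theorem~\ref{thm:gbs} from a more general ``split-neighborly'' condition. Their
argument finds a large jump along a path of queries and then splits the
hypotheses responsible for the jump with a further query. A separate proposition
derives their condition from Nowak's. Here the further split and the conversion
are both replaced by (\ref{distinct}), which applies to nonuniform weights as
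well. For noisy responses they appeal to repeated queries, following
K\"a\"ari\"ainen \cite{kaariainen}.

Posterior bisection goes back to Horstein \cite{horstein}. Measuring weights
relative to that of $h^*$, and concluding with Markov's inequality, is the method
of Burnashev and Zigangirov \cite{bz}. It is used in \cite{nowak11} and by
Dasgupta and Tosh \cite{tosh}, who give a drift estimate of the same kind as
(\ref{drift}) below. Naghshvar, Javidi and Wigger \cite{njw} study a
deterministic form of posterior bisection for variable-length coding. Naghshvar,
Javidi and Chaudhuri \cite{njc} treat noisy GBS with a different query rule, and
bound its expected stopping time under a uniform prior.

Special treatment of a dominant hypothesis also has precedents. In noisy search
on graphs, Dereniowski, {\L}ukasiewicz and Uzna\'nski \cite{dlu} measure progress
by the weight outside the heaviest vertex. Closest to our argument is the work of
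Price and Zhou \cite{price} on agnostic active learning. Their algorithm selects
queries using a capped posterior, and their potential is, up to sign, the
logarithm of the total weight times the weight outside the capped set, both taken
relative to $h^*$. When one hypothesis dominates, our potential is twice the
square root of a similar product. What is added here is the expression
(\ref{potential}) for the potential as a minimum of linear functions. It produces
the capped distribution automatically, and it needs no bookkeeping when a
hypothesis gains or loses dominance.

\section{Conclusions and Further Questions}

The noiseless and noisy bounds for GBS follow from the same inequality,
$1-2\mu\leq p(D)$ with $|D|\leq k$. For uniform weights the right side is at most
$k\mu$, which gives the constant $1/(k+2)$. For weights capped at one half it is
at most $\frac12+(k-1)\mu$, which gives $1/(2k+2)$. We have not tried to optimize
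the dependence on the noise level, and the choice of $\beta$ still requires a
known bound on $\alpha$. It would be interesting to know whether an equally short
argument can handle a parameter $\beta$ that adapts to the responses.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:noisy}}

Let $\cF_n$ denote the history before $A_n$ is chosen, and let
$w_n(h)=p_n(h)/p_n(h^*)$. If $h(x_n)=h^*(x_n)$, the update leaves $w_n(h)$
unchanged. Otherwise it multiplies $w_n(h)$ by $\frac{1-\beta}{\beta}>1$ with
probability $\alpha_{x_n}\leq\alpha$, and by $\frac{\beta}{1-\beta}<1$ with the
remaining probability. Hence
\begin{equation}
\E\Big[\frac{w_{n+1}(h)}{w_n(h)}\ \Big|\ \cF_n,x_n\Big]\ \leq\
1-\varepsilon\,\mathbf 1\{h(x_n)\neq h^*(x_n)\}.
\label{drift}
\end{equation}

{\em The potential.} Define
\begin{equation}
\Phi_n\ :=\ \min_{g\in\cH,\ 0<t\leq1}\
\Big(t\,w_n(g)+t^{-1}\sum_{h\neq g}w_n(h)\Big),
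\label{potential}
\end{equation}
and let $q(h)$ be the fraction of $\Phi_n$ contributed by $h$ at a minimizing
pair $(g,t)$. For $u,v>0$, the function $tu+v/t$ on $(0,1]$ has minimum $u+v$ at
$t=1$ if $u\leq v$. If $u>v$, it has a smaller minimum at the point where its two
terms are equal. So $q=p_n$ unless some $g$ has $p_n(g)>1/2$, in which case
$q(g)=1/2$ and $q$ is proportional to $p_n$ on $\cH\setminus\{g\}$.

In the latter case, on every cell, the hypotheses that disagree with $g$ have
mass below $1/2$ under $p_n$ and at most $1/2$ under $q$. Therefore $m_q$ is a
constant multiple of $m_{p_n}$. In both cases, then, $\max_h q(h)\leq1/2$, every
greedy cell for $p_n$ is greedy for $q$, and a label that has mass at least $1/2$
on a cell under $p_n$ also has mass at least $1/2$ there under $q$.

{\em The query is balanced for $q$.} We claim that
\begin{equation}
\E[m_q(A_n)\mid\cF_n]\ \geq\ \rho .
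\label{balanced}
\end{equation}
A greedy choice has $m_q(A_n)=\mu:=\mu(q)$. In any set of hypotheses the heaviest
has $q$-mass at most $1/2$, and by (\ref{distinct}) each of the others has
$q$-mass at most $\mu$. Lemma~\ref{lem} thus gives $\mu\geq\frac{1-c^*}2$ or
$1-2\mu\leq\frac12+(k-1)\mu$, and so $\mu\geq\rho$. A coin toss is made between
$1$-neighbors with $f_q(A)\geq\frac12\geq f_q(A')$, and then (\ref{step}) gives
\[
\frac{m_q(A)+m_q(A')}{2}\ =\ \frac{1-\big(f_q(A)-f_q(A')\big)}{2}
\ \geq\ \frac{1-\max_h q(h)}{2}\ \geq\ \frac14\ \geq\ \rho .
\]

{\em Contraction.} Using the minimizing pair $(g,t)$ of time $n$ in the
definition of $\Phi_{n+1}$ gives
\[
\Phi_{n+1}\ \leq\ \Phi_n\sum_{h\in\cH}q(h)\,\frac{w_{n+1}(h)}{w_n(h)} .
\]
The hypotheses that disagree with $h^*$ at $x_n$ form one side of the vote on
$A_n$, so their $q$-mass is at least $m_q(A_n)$. By (\ref{drift}) and
(\ref{balanced}),
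\[
\E[\Phi_{n+1}\mid\cF_n]\ \leq\ (1-\rho\varepsilon)\,\Phi_n .
\]
Taking $t=1$ shows that $\Phi_0\leq N$. If $\widehat h_n\neq h^*$, then
$w_n\geq1$ at both of these hypotheses, so
$\Phi_n\geq\min_{0<t\leq 1}(t+t^{-1})=2$. Markov's inequality now yields
$\Prob(\widehat h_n\neq h^*)\leq\frac12\E[\Phi_n]\leq\frac
N2(1-\rho\varepsilon)^n$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{nowak11}
R.~D. Nowak, ``The geometry of generalized binary search,'' \emph{IEEE Trans.
Inform. Theory}, vol.~57, no.~12, pp. 7893--7906, 2011. Statements and theorem
numbers are quoted from arXiv:0910.4397.

\bibitem{garey}
M.~R. Garey and R.~L. Graham, ``Performance bounds on the splitting algorithm for
binary testing,'' \emph{Acta Informatica}, vol.~3, pp. 347--355, 1974.

\bibitem{dasgupta}
S.~Dasgupta, ``Analysis of a greedy active learning strategy,'' in \emph{Advances
in Neural Information Processing Systems}, 2004, pp. 337--344.

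\bibitem{nowak08}
R.~Nowak, ``Generalized binary search,'' in \emph{Proc. 46th Allerton Conference
on Communication, Control, and Computing}, 2008, pp. 568--574.

\bibitem{nowak09}
R.~Nowak, ``Noisy generalized binary search,'' in \emph{Advances in Neural
Information Processing Systems}, 2009, pp. 1366--1374.

\bibitem{mussmann}
S.~Mussmann and P.~Liang, ``Generalized binary search for split-neighborly
problems,'' in \emph{Proc. AISTATS}, PMLR vol.~84, 2018, pp. 1561--1569.

\bibitem{kaariainen}
M.~K\"a\"ari\"ainen, ``Active learning in the non-realizable case,'' in
\emph{Algorithmic Learning Theory}, 2006, pp. 63--77.

\bibitem{horstein}
M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE
Trans. Inform. Theory}, vol.~9, no.~3, pp. 136--143, 1963.

\bibitem{bz}
M.~V. Burnashev and K.~S. Zigangirov, ``An interval estimation problem for
controlled observations,'' \emph{Problems of Information Transmission}, vol.~10,
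pp. 223--231, 1974.

\bibitem{tosh}
S.~Dasgupta and C.~Tosh, ``Structural query-by-committee,'' arXiv:1803.06586,
2018.

\bibitem{njw}
M.~Naghshvar, T.~Javidi, and M.~Wigger, ``Extrinsic Jensen--Shannon divergence:
Applications to variable-length coding,'' arXiv:1307.0067, 2013.

\bibitem{njc}
M.~Naghshvar, T.~Javidi, and K.~Chaudhuri, ``Noisy Bayesian active learning,''
arXiv:1312.2315, 2013.

\bibitem{dlu}
D.~Dereniowski, A.~{\L}ukasiewicz, and P.~Uzna\'nski, ``Noisy (binary) searching:
Simple, fast and correct,'' arXiv:2107.05753, 2021.

\bibitem{price}
E.~Price and Y.~Zhou, ``A competitive algorithm for agnostic active learning,''
in \emph{Advances in Neural Information Processing Systems}, 2023,
arXiv:2310.18786.

\end{thebibliography}
\end{document}
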